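\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Always}{\Box}
\newcommand{\Eventually}{\Diamond}
\newcommand{\Next}{{\bigcirc}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\pE}{\mathsf{E}}
\newcommand{\pS}{\mathsf{S}}
\newcommand{\step}{\mathit{step}}

\title{Accelerating Time Offsets in Reactive Specifications:
Exact Cutoffs and the Cost of a Single Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Reactive specifications often use operators such as $\Always_{[a,a+2]}$ with a
large lower bound $a$. We study when realizability can be decided exactly
without unfolding such bounds, for $\omega$-regular specifications in which
each variable is shifted in time by its own offset. If the offsets of one
player are all at most those of the other, then the gaps between consecutive
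offsets can be truncated to a cutoff that does not depend on their values. A
tower of exponentials, of height linear in the number of gaps, is sufficient
and in general necessary. For every other order of the offsets there is one
fixed specification whose realizability is 2EXPTIME-complete as a function of
the offsets, written in binary.

Below the cutoff, even one gap is hard. We prove that solving an explicitly
given safety game with a lookahead, or with a control delay, written in binary
is 2EXPTIME-complete. Hence the least lookahead that wins a delay game cannot
be computed in exponential time, although it is known to be approximable
within a factor of two in that time. For LTL specifications it can be computed
in quadruply exponential time, and not in triply exponential time.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A reactive specification, usually a formula of Linear Temporal Logic (LTL),
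relates the variables of an environment to those of a system. It is realizable
if some system satisfies it whatever the environment does~\cite{BL69,PR89}.
Timing requirements are written with the bounded operators $\Always_{[a,b]}$
and $\Eventually_{[a,b]}$. Unfolding these operators into nested $\Next$ can
produce a game whose size is exponential in the bounds, and so doubly
exponential in their binary representation.

Hermo, Lucio and S\'anchez~\cite{HLS22} designed a tableau for realizability
that sometimes avoids this unfolding. They left open how to let a branch skip
directly to the lower bound $a$ of an operator $\Always_{[a,b]}$. The
difficulty is that the play continues during those $a$ steps, and each step can
add an obligation to those already waiting.

We study this problem when the large constants are \emph{offsets}, that is,
when each variable is shifted by the same amount wherever it occurs. Consider
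three formulas, where $e,e'$ belong to the environment, $s,s'$ belong to the
system, and $a,b$ are large:
\begin{align*}
\psi_1 &= (e\to\Eventually_{[a,a+1]}s)\wedge(e'\to\Eventually_{[a,a+1]}s')
          \wedge\Next^a\neg(s\wedge s')\\
\psi_2 &= (e\wedge\Next^a e')\leftrightarrow\Always_{[a+b,a+b+2]}s\\
\psi_3 &= (e\leftrightarrow\Next^a s)\vee\Always_{[a+b,a+b+2]}e'
\end{align*}
Listing the owners of the variables by increasing offset gives the
\emph{patterns} $\pE\pS$, $\pE\pE\pS$ and $\pE\pS\pE$. The \emph{gaps} between
consecutive offsets are $a$ and $b$. We show that for every specification with
one of the first two patterns, large gaps can be truncated without changing the
answer. For the third pattern, the answer can depend on the gaps in a way that
is as hard to compute as the unfolding allows.

The first pattern looks the most harmless. It is a delay game~\cite{HL72}, in
which the system sees $a$ inputs ahead. A larger $a$ only helps the system. The
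unshifted specification never compares a letter with the letter $a$ positions
later, so it seems that a short summary of the waiting inputs should suffice.
The known exponential-time algorithms for delay games use such summaries, and
they lose a factor of two in $a$~\cite{KZ16,Zim22}. We show that no
exponential-time algorithm is exact. The reason is a small pursuit game, by
which a finite automaton can test two arbitrarily long words for equality,
provided that their length is exactly the lookahead.

Our contributions are the following.
\begin{itemize}
\item Realizability with one gap, given in binary, is 2EXPTIME-complete
already for deterministic safety automata, and whichever player is ahead
(Theorem~\ref{thm:single}). The least sufficient lookahead cannot be computed in
exponential time for automata (Corollary~\ref{cor:least}), nor in triply
exponential time for LTL (Theorem~\ref{thm:ltl}).
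\item If the owner changes at most once in the pattern, then every
$\omega$-regular specification has a cutoff for its gaps
(Theorem~\ref{thm:cutoff}). With $k$ gaps, a tower of height $\Theta(k)$ is
sufficient and in general necessary (Theorem~\ref{thm:tower}).
\item For every other pattern, some fixed safety automaton has no cutoff, and
its realizability is 2EXPTIME-complete as a function of the gaps in binary
(Theorem~\ref{thm:mixed} and Corollary~\ref{cor:dichotomy}).
\end{itemize}

\subsubsection*{Related Work.}

Cimatti et al.~\cite{CGGMT20} compile bounded operators into symbolic safety
automata by expanding them. Heim and Dimitrova~\cite{HD23} replace them by
countdown timers and solve the resulting game by abstraction. Tableaux that
jump over time steps have been developed for satisfiability~\cite{ZLBC26}.
None of these works gives a cutoff for realizability.

Delay games were introduced by Hosch and Landweber~\cite{HL72}. Holtmann,
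Kaiser and Thomas~\cite{HKT12} proved that a doubly exponential lookahead is as
good as any, for deterministic parity automata. Klein and
Zimmermann~\cite{KZ16} reduced this to an exponential, and showed that deciding
whether \emph{some} lookahead suffices is EXPTIME-complete. For LTL the latter
problem is 3EXPTIME-complete~\cite{KZ16p}. These bounds on the lookahead are
the one-gap case of Theorem~\ref{thm:cutoff}. Our proof extends their technique
of replacing blocks of input by equivalent longer blocks. We combine it with a
finite-memory argument in the style of Prompt-LTL~\cite{KPV09}.

Less was known for a \emph{given} gap. Zimmermann~\cite{Zim22} approximates
the least lookahead within a factor of two in exponential time, while the exact
value was only known to be computable in doubly exponential time. For safety
games in which the controller is delayed, Chen et al.~\cite{CFLMZ21} give
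algorithms that are exponential in the delay. Fr\"anzle, Kr\"oger, Winter and
Zimmermann~\cite{FKWZ} translate these games to delay games and back, and prove
PSPACE-hardness for a binary delay. Theorem~\ref{thm:single} shows that the
doubly exponential upper bounds are optimal in both settings. Counters whose
errors are pointed out by the opponent are a standard device in lower bounds
for games, and we use them much as in~\cite{KZ16p}. To our knowledge, the
equality test of Section~\ref{sec:pursuit} is new.

\subsubsection*{Outline of the paper.}
Section~\ref{sec:prelim} defines offsets and their games.
Section~\ref{sec:cutoff} proves the cutoff theorem. Section~\ref{sec:pursuit}
presents the pursuit game and uses it to simulate alternating machines.
Section~\ref{sec:lower} derives the lower bounds, and
Section~\ref{sec:conclusions} concludes.

\section{Specifications, Offsets and Games}
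\label{sec:prelim}

\subsection{Specifications}

There are finitely many variables, each ranging over a finite type with at
least two values. Each is owned by Eve (the environment) or by Sally (the
system). A \emph{letter} is a valuation of all variables, and a \emph{trace}
is an infinite sequence $\sigma_0\sigma_1\dots$ of letters. A
\emph{specification} is a set of traces, given by an LTL formula or by an
automaton.

An \emph{automaton} $\A$ is a complete deterministic parity automaton with
priorities on transitions. It accepts a trace if the greatest priority seen
infinitely often is even. Its size $|\A|$ is its number of transitions. A
\emph{safety automaton} accepts the traces that avoid a distinguished sink.
Every LTL formula has an equivalent automaton of doubly exponential size.
Following~\cite{HLS22}, a \emph{safety specification} is a formula
$\alpha\wedge\Always\psi$, where $\alpha$ is Boolean and the temporal operators
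of $\psi$ are $\Next$, $\Always_{[a,b]}$ and $\Eventually_{[a,b]}$.

In the game for a specification $\varphi$, at each time Eve sets her variables
and then Sally sets hers. Sally wins a play if its trace satisfies $\varphi$,
and $\varphi$ is \emph{realizable} if she has a winning strategy. For an
automaton this is a finite parity game. Thus one of the players wins, and does
so with a positional strategy~\cite{EJ91}. We write $\exp_0(x)=x$ and
$\exp_{j+1}(x)=2^{\exp_j(x)}$.

\subsection{Offsets}

\begin{definition}
Let $d$ assign an \emph{offset} $d(v)\in\mathbb{N}$ to each variable. The
\emph{aligned trace} of $\sigma$ gives $v$ the value $\sigma_{p+d(v)}(v)$ at
position $p$. The specification $\varphi[d]$ consists of the traces whose
aligned trace satisfies $\varphi$.
\end{definition}

For a formula, $\varphi[d]$ is obtained by putting $\Next^{d(v)}$ in front of
every atom on $v$. Note that $\varphi[d][d']=\varphi[d+d']$. From now on,
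\emph{positions} refer to the aligned trace. The value of $v$ at position $p$
is chosen at \emph{time} $p+d(v)$, and the first $d(v)$ choices for $v$ are
irrelevant.

\begin{definition}
\label{def:cutoff}
Let the variables be partitioned into \emph{channels} $V_0,\dots,V_k$, with
$k\geq1$, each having a single owner. The \emph{pattern} is the word over
$\{\pE,\pS\}$ that lists these owners. It is \emph{separated} if it belongs to
$\pE^*\pS^*\cup\pS^*\pE^*$, and \emph{mixed} otherwise. A vector of
\emph{gaps} $g\in\mathbb{N}^k$ gives the variables of $V_i$ the offset
$g_1+\dots+g_i$, and we write $\varphi[g]$ for the resulting specification.

A number $\theta$ is a \emph{cutoff} for $\varphi$ if, for all $g$, replacing
every $g_i$ by $\min(g_i,\theta)$ does not change whether $\varphi[g]$ is
realizable.
\end{definition}

The gap of the pattern $\pE\pS$ is a \emph{lookahead}, and the gap of $\pS\pE$
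is a \emph{control delay}. The \emph{least lookahead} of $\varphi$ is the least
$g$ such that $\varphi[g]$ is realizable with pattern $\pE\pS$, or $\infty$ if
there is none.

\begin{proposition}[Unfolding]
\label{prop:unfold}
Let $\A$ have $r$ priorities and let $D=\max_v d(v)$. Then $\A[d]$ is
recognized by an automaton of size at most $|\A|^{D+2}$, which is a safety
automaton if $\A$ is. Its realizability is decidable in time
$|\A|^{O(r(D+1))}$.
\end{proposition}
\begin{proof}
Store the last $D$ letters, and pass each aligned letter to $\A$ as soon as it
is complete. A parity game of size $m$ with $r$ priorities is solved in time
$m^{O(r)}$.\qed
\end{proof}

\begin{proposition}[Monotonicity]
\label{prop:mono}
Suppose that a player wins $\varphi[d]$, and that
$d'(y)-d'(x)\geq d(y)-d(x)$ for all variables $y$ of that player and $x$ of the
opponent. Then the same player wins $\varphi[d']$.
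\end{proposition}
\begin{proof}
When the player chooses a value of the aligned trace, every aligned value of
the opponent that is known under $d$ is also known under $d'$.\qed
\end{proof}

The next result transfers our lower bounds from automata to formulas.

\begin{proposition}
\label{prop:formula}
For every safety automaton $\A$ with given channels there is an LTL formula
$\varphi$ of polynomial size, with one more variable in the last channel, such
that $\A[g]$ and $\varphi[g]$ have the same winner for all $g$. If Sally owns
the last channel, then $\varphi$ is a safety specification.
\end{proposition}
\begin{proof}
The new variable $q$ ranges over the states of $\A$. A safety specification
$\mathit{run}$ says that $q$ follows the run of $\A$. The owner of the last
channel can ensure $\mathit{run}$, because all letters before position $p$ are
known when $q$ is chosen at $p$. Take
$\mathit{run}\wedge\Always(q\neq\mathit{sink})$ if this owner is Sally, and
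$\mathit{run}\to\Always(q\neq\mathit{sink})$ otherwise.\qed
\end{proof}

After shifting a safety specification, $\alpha[d]$ need not be Boolean. To
return to the syntax of~\cite{HLS22}, take a fresh system variable $s_0$. The
formula $s_0\wedge\Always((s_0\to\alpha[d])\wedge\psi[d])$ has the same winner.

\section{Cutoffs}
\label{sec:cutoff}

We call one player the \emph{leader} and the other the \emph{follower}. Either
of them may be Sally. In a separated pattern, the leader is the player whose
channels come first. We first move some variables of the leader far ahead of
the others. Then we also move some variables of the follower far behind. The
remaining variables may belong to both players.

The \emph{outcome} of a nonempty finite run is the pair formed by its greatest
priority and its last state.

\begin{lemma}
\label{lem:early}
Let $\CC$ be an automaton and $U$ a set of variables of the leader. Let
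$\CC\langle g\rangle$ give offset $0$ to $U$ and offset $g$ to all other
variables. If the follower wins $\CC\langle g\rangle$ for some $g$, then the
follower wins it for some $g\leq\exp_{O(1)}(|\CC|)$.
\end{lemma}
\begin{proof}
A nonempty word $x$ of valuations of $U$ and a state $q$ define a game of $|x|$
rounds. It starts in $q$, the values of $U$ are fixed to $x$, and the players
set the other variables as usual. The \emph{type} of $x$ is the set of pairs
$(q,R)$ such that the follower can force the outcome of this game into $R$. The
number $m$ of types is at most doubly exponential in a polynomial in $|\CC|$.

The types of $x$ and $x'$ determine that of $xx'$. Indeed, forcing $R$ on $xx'$
amounts to forcing on $x$ an outcome $(\rho,q')$ such that the set
$\{(\rho',q'')\mid(\max(\rho,\rho'),q'')\in R\}$ can be forced on $x'$ from
$q'$. A word $x$ of length $m+1$ has two nonempty prefixes of the same type.
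Repeating the factor between them gives arbitrarily long words with the type
of $x$.

Let $f$ be a winning strategy of the follower in $\CC\langle g\rangle$. We
describe one in $\CC\langle 2m+2\rangle$. Split the values of $U$ into words
$x_0,x_1,\dots$ of length $m+1$. For each $x_j$ fix a word $\hat x_j$ of the
same type and of length at least $g$. The follower builds an imaginary play
according to $f$, in which $U$ spells $\hat x_0\hat x_1\cdots$.

Suppose that the real play on $x_0\cdots x_{j-1}$ and the imaginary play on
$\hat x_0\cdots\hat x_{j-1}$ have reached the same state $q$. Before moving on
$x_j$, the follower knows $x_j$ and $x_{j+1}$. Since $|\hat x_{j+1}|\geq g$,
this determines all values of $U$ that $f$ consults while moving on
$\hat x_j$. So $f$ induces a strategy in the finite game on $\hat x_j$ from
$q$. Let $R$ be the set of outcomes consistent with that strategy. Then
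$(q,R)$ is in the type of $x_j$. The follower forces an outcome in $R$ on
$x_j$, and extends the imaginary play so that it has the same outcome on
$\hat x_j$.

The two plays have the same greatest priority on corresponding factors, so they
have the same winner.\qed
\end{proof}

\begin{lemma}
\label{lem:both}
There is a constant $\kappa\geq 1$ with the following property. Let $\B$ be an
automaton whose variables are partitioned into possibly empty sets $U,W,Z$,
where the leader owns $U$ and the follower owns $Z$. Let
$\B\langle g,g'\rangle$ give these sets the offsets $0$, $g$ and $g+g'$. If the
follower wins $\B\langle g,g'\rangle$ for some $g,g'$, then the follower wins
$\B\langle h,h\rangle$ for all $h\geq\exp_\kappa(|\B|)$.
\end{lemma}
\begin{proof}
The \emph{profile} of a nonempty word $x$ of valuations of $U\cup W$ is the set
of triples $(q,\rho,q')$ such that, for some values of $Z$, the run on $x$ from
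$q$ has outcome $(\rho,q')$.

We define a game $\CC$ in which $Z$ is replaced by a new variable $y$ of the
follower. Its value is either \emph{none} or an outcome. The positions where
$y\neq\textit{none}$ are \emph{cuts}. They split the values of $U\cup W$ into
segments $x_0,x_1,\dots$, each ending in a cut. Let $q_0$ be the initial state
of $\B$, and let $(\rho_j,q_{j+1})$ be the value of $y$ at the end of
$x_{j+1}$. The follower wins if
\begin{itemize}
\item there are infinitely many cuts,
\item each $(q_j,\rho_j,q_{j+1})$ is in the profile of $x_j$, and
\item the sequence of priorities $\rho_0\rho_1\cdots$ is winning for the
follower.
\end{itemize}
An automaton of exponential size checks this by storing a state and two
profiles. It emits $\rho_j+2$ when $\rho_j$ is announced. Otherwise it emits
whichever of $0,1$ is losing for the follower.

Suppose that the follower wins $\B\langle g,g'\rangle$. Then the follower wins
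$\CC\langle g\rangle$ by choosing the values of $Z$ privately and cutting every
$g'+1$ positions. The values of $Z$ on $x_j$ are then known before the end of
$x_{j+1}$. By Lemma~\ref{lem:early}, the follower wins $\CC\langle g_0\rangle$
for some $g_0\leq\exp_{O(1)}(|\B|)$.

Take a positional winning strategy on the automaton for
$\CC\langle g_0\rangle$. By Proposition~\ref{prop:unfold}, this automaton has
$s\leq\exp_{O(1)}(|\B|)$ states. Under this strategy every segment has length
at most $s+1$. Otherwise a state would repeat with no cut in between, and the
leader would win by repeating that cycle. Thus the outcome for a segment is
announced less than $2s+2$ positions after the segment begins.

In $\B\langle g_0,2s+2\rangle$ the follower runs this strategy, keeps $y$
private, and sets $Z$ on each segment so as to obtain the announced outcome.
This wins. Proposition~\ref{prop:mono} completes the proof.\qed
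\end{proof}

\begin{theorem}
\label{thm:cutoff}
Every automaton or LTL formula of size $n$, with a separated pattern and $k$
gaps, has a cutoff $\exp_{O(k)}(n)$.
\end{theorem}
\begin{proof}
It suffices to consider an automaton $\A$. We may assume that both players own
a channel, since otherwise the offsets are irrelevant. Define $h_0=0$ and
\[
h_{j+1}=\exp_\kappa\bigl(|\A|^{kh_j+2}\bigr),\qquad \theta=h_{k+1}+1 .
\]
As $k\leq|\A|$, we have $\theta\leq\exp_{O(k)}(|\A|)$.

Consider a vector of gaps, with offsets $d$. There are only $k$ gaps, so for
some $j\leq k$ none lies in the interval $(h_j,h_{j+1}]$. Let $W$ be the union
of the maximal run of consecutive channels that contains the last channel of
the leader and whose internal gaps are at most $h_j$. Let $U$ and $Z$ be the
unions of the channels before and after $W$. The pattern is separated, so the
leader owns $U$ and the follower owns $Z$.

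Let $d'(v)=d(v)-\min_{w\in W}d(w)$ for $v\in W$, and $d'(v)=0$ elsewhere. Let
$\B$ be the automaton for $\A[d']$, of size at most $|\A|^{kh_j+2}$. We claim
that the follower wins $\A[d]$ if and only if the follower wins
$\B\langle h_{j+1},h_{j+1}\rangle$.

The gaps adjacent to $W$ exceed $h_{j+1}$, so the backward direction follows
from Proposition~\ref{prop:mono}. For the forward direction, the same
proposition shows that the follower wins $\B\langle h,h\rangle$ for a large
enough $h$, and Lemma~\ref{lem:both} applies.

Truncating the gaps at $\theta$ leaves those at most $h_j$ unchanged, and keeps
the others above $h_{j+1}$. Hence the claim applies to the truncated vector,
with the same $j,U,W,Z$ and $\B$. The winner is therefore the same.\qed
\end{proof}

Thus, for a separated pattern, one may truncate the gaps and then run any
decision procedure. Apart from reading the gaps, the running time is bounded
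independently of their values.

\section{Pursuit Games}
\label{sec:pursuit}

We say that the leader has \emph{lead} $N$ if, for every $p$, the follower moves
at position $p$ after the leader has moved at $p+N$, and before the leader moves
at $p+N+1$. A lookahead $N$ gives Eve the lead $N$. A control delay $N+1$ gives
Sally the lead $N$.

Divide the positions into blocks of length $N$. The moves of the follower in
one block then alternate in time with the moves of the leader in the next
block. An automaton reads these two sequences of moves one after the other, so
it cannot match their positions. We now make the players do the matching.

\subsection{Testing Equality}

\begin{definition}
Let $\Gamma$ be an alphabet, $N$ an even number and $u\in\Gamma^N$. The
\emph{pursuit} on $u$ has a counter $C_\gamma\in\mathbb{Z}_3$ for each
$\gamma\in\Gamma$, initially $1$. In round $i=0,\dots,N-1$:
\begin{itemize}
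\item the leader chooses $w_i\in\Gamma$ and $r_i\in\{0,1\}$, and adds $r_i$ to
$C_{w_i}$;
\item then the follower chooses $c_i\in\{0,1\}$, and subtracts it from
$C_{u_i}$.
\end{itemize}
There is a \emph{capture} if some counter is $0$ after the last round.
Positions $2i$ and $2i+1$ form a \emph{cell}. A word is \emph{doubled} if it is
constant on every cell.
\end{definition}

\begin{lemma}
\label{lem:pursuit}
\leavevmode
\begin{enumerate}
\item[(a)] The leader has a strategy that plays $w=u$ and avoids capture.
\item[(b)] The follower has a strategy that captures whenever $u$ and $w$ are
doubled and different.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), the leader keeps all counters in $\{1,2\}$. In round $i$ it chooses
$r_i$ so that $C_{u_i}$ becomes $2$. The follower can only lower it to $1$.

For (b), the follower plays $c_i=0$ if $C_{u_i}=0$, and $c_i=1$ otherwise.
Consider the last cell in which $u$ and $w$ differ, and let $\gamma$ be the
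letter of $u$ there. In those two rounds the leader does not touch $C_\gamma$,
so the follower brings it to $0$. In all later rounds $w_i=u_i$. Hence every
later increment of $C_\gamma$ is undone in the same round.\qed
\end{proof}

The final value of a counter is
\[
C_\gamma=1-\sum_{i\,:\,u_i=\gamma}c_i+\sum_{i\,:\,w_i=\gamma}r_i \pmod 3 .
\]
An automaton can therefore detect a capture by reading all pairs $(u_i,c_i)$
and then all pairs $(w_i,r_i)$. Its size does not depend on $N$.

\begin{example}
Let $u=0011$. If the leader plays $w=1111$, then the follower lowers $C_0$ to
$0$ in the first round, and it stays there. If $w=u$, the leader escapes by
Lemma~\ref{lem:pursuit}(a). Now let the follower see one more move ahead. Then
the follower knows all moves of the leader before moving in the last cell, and
can use those two moves to give $C_1$ any value. This captures even when $w=u$.
So the test depends on the exact lead, which is why our lower bounds are
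compatible with the approximation algorithm of~\cite{Zim22}.
\end{example}

\subsection{Simulating Alternating Machines}

For the space bounds $T$ used below, alternating space $O(T)$ equals
deterministic time $2^{O(T)}$~\cite{CKS81}. Fix an alternating one-tape machine
$M$, all of whose computations halt. We run it on a tape of $T$ cells with
marked ends, which initially holds an input $\iota$ followed by blanks.
Configurations are words in $\Gamma^T$, for a fixed alphabet $\Gamma$.

We view $M$ as a game. In each round the leader chooses a bit $a$, the follower
chooses a bit $b$, and the configuration $w$ becomes $\step_{a,b}(w)$. The bit
$a$ resolves existential branching and $b$ resolves universal branching. Halting
configurations stay unchanged. If $M$ accepts, the leader can force an
accepting configuration. Otherwise the follower can force a rejecting one. A
finite automaton reading $w$ and $u$ in parallel can check that
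$u=\step_{a,b}(w)$.

We now define an automaton, the \emph{referee}. The leader owns a bit
$\mathit{end}$, variables $w,u$ of type $\Gamma$, and bits $r,a$. The follower
owns bits $c,b$. The bit $\mathit{end}$ marks the last positions of
\emph{blocks} $B_0,B_1,\dots$; if it is set only finitely often, the last block
is infinite. Let $w^j$ and $u^j$ be the words spelled in $B_j$, taking one
letter from each cell. Let $a_j$ and $b_j$ be the values at the first position
of $B_j$. The referee raises an \emph{alarm} in the following cases.
\begin{enumerate}
\item[(A1)] Either $w$ or $u$ changes inside a cell, or $\mathit{end}$ is set at
the first position of a cell.
\item[(A2)] A block $B_j$ ends and one of these requirements fails: $w^0$ is
the initial configuration; $u^j=w^j$ if $j\leq1$;
$u^j=\step_{a_{j-1},b_{j-2}}(w^j)$ if $j\geq2$; and $w^j$ is not rejecting.
\item[(A3)] A block $B_{j+1}$ ends, and the values of $u,c$ in $B_j$ and of
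$w,r$ in $B_{j+1}$ give a capture.
\end{enumerate}
The \emph{goal} is reached when a block $B_{j+1}$ ends, $w^j$ is accepting, and
no alarm has been raised up to and including that position. An alarm leads to a
sink that wins for the follower. The goal leads to a sink that wins for the
leader. All other traces win for Sally.

The referee is thus a safety automaton, whichever role Sally has. Its size is
polynomial in $|\iota|$ and does not depend on $T$. It does not check the
length of the blocks. Each application will do this in its own way.

\begin{lemma}
\label{lem:referee}
Let the lead be $N=2T$.
\begin{enumerate}
\item[(a)] If $M$ accepts, the leader has a strategy that writes blocks of
length $N$ and reaches the goal.
\item[(b)] If $M$ rejects, the follower has a strategy with two properties. If
$B_0,\dots,B_j$ have length $N$, the goal is not reached at the end of
$B_{j+1}$. If all blocks have length $N$, an alarm is raised.
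\end{enumerate}
\end{lemma}
\begin{proof}
With blocks of length $N$, the relevant choice bits are played in the order
$a_1,b_0,a_2,b_1,\dots$. They form a play of the game of $M$. The leader knows
$a_{j-1}$ and $b_{j-2}$ before starting $B_j$. Moreover, the moves of the leader
in $B_{j+1}$ and of the follower in $B_j$ alternate exactly as in the pursuit on
the values of $u$ in $B_j$.

For (a), the leader follows a winning strategy in the game of $M$, writes the
correct configurations with $w^{j+1}=u^j$, and uses
Lemma~\ref{lem:pursuit}(a). No alarm is raised, and eventually $w^j$ is
accepting.

For (b), the follower acts as if all blocks had length $N$. It follows a winning
strategy in the game of $M$ and uses Lemma~\ref{lem:pursuit}(b). Suppose that
$B_0,\dots,B_j$ have length $N$ and that no alarm is raised in them. By (A1) and
(A3), $w^{i+1}=u^i$ for all $i<j$. By (A2), $w^j$ is then the configuration
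after $\max(0,j-2)$ rounds of a play won by the follower. It is not accepting,
which gives the first property. For large $j$ it is rejecting, which gives the
second.\qed
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

\subsection{A Single Gap}

\begin{theorem}
\label{thm:single}
For each of the patterns $\pE\pS$ and $\pS\pE$, the following problem is
2EXPTIME-complete: given an automaton $\A$ and a gap $g$ in binary, is $\A[g]$
realizable? With $g$ in unary it is EXPTIME-complete. The lower bounds hold for
safety automata.

Moreover, for the pattern $\pE\pS$ and each fixed $0<\varepsilon<1$, it is
2EXPTIME-hard, given a safety automaton $\A$ and $g$ in binary, to distinguish
the case that $\A[g]$ is realizable from the case that
$\A[g+\lfloor g^{1-\varepsilon}\rfloor]$ is not.
\end{theorem}
\begin{proof}
The upper bounds follow from Proposition~\ref{prop:unfold}. For the unary lower
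bound, let $M$ decide an EXPTIME-complete language in polynomial space $T$.
Extend the referee to count modulo $N=2T$, and to raise an alarm as soon as
$\mathit{end}$ is misplaced or missing. By Lemma~\ref{lem:referee}, the leader
wins with lead $N$ if and only if $M$ accepts. Both complexity classes are
closed under complement, so it does not matter which role Sally has.

For the binary lower bound, let $M$ decide a 2EXPTIME-complete language in
space $T=2^{n_2-1}$, where $n_2$ is polynomial in $|\iota|$. Put
\[
N=2^{n_2},\qquad n_1=n_2\lceil 1/\varepsilon\rceil,\qquad n=n_1+n_2,\qquad
m=n2^{n_1}.
\]
The leader receives one more bit. On it, the leader should write the numerals
$0,1,2,\dots$ modulo $2^n$, each on $n$ positions with the least significant
digit first. A \emph{beat} is the last position of a numeral whose $n_1$ low
digits are all $1$. The automaton $\A$ runs the referee on the beats only. It
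raises an alarm at a beat unless $\mathit{end}$ is set there exactly when all
$n$ digits are $1$. If the numerals are correct, then the beats are $m$
positions apart and each block must have $N$ beats.

The automaton checks directly that the first numeral is $0$. For the other
numerals the follower receives a flag. At the first flagged position, $\A$
computes the digit expected $n$ positions later. This is the current digit,
flipped if all lower digits of the current numeral are $1$. It raises an alarm
if a different digit appears there. The size of $\A$ is polynomial in
$|\iota|$.

Let the lead $\lambda$ satisfy $Nm\leq\lambda<(N+1)m$. Restricted to the
positions congruent to $-1$ modulo $m$, the game then has lead exactly $N$. If
$M$ accepts, the leader writes correct numerals and wins by
Lemma~\ref{lem:referee}(a).

If $M$ rejects, the follower uses Lemma~\ref{lem:referee}(b) on those
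positions. This wins if the numerals are correct. Otherwise let $p$ be the
position of the first wrong digit. If $p\geq n$, the follower flags $p-n$, which
is possible because $\lambda\geq n$. In any case an alarm is raised by position
$p$. All beats before $p$ are correctly placed, so the goal is not reached
earlier.

Hence, for every such $\lambda$, the follower wins if and only if $M$ rejects.
Take $g=Nm$ for $\pE\pS$ and $g=Nm+1$ for $\pS\pE$. These numbers have
polynomially many digits. For the last statement, $m^\varepsilon>N$ gives
$(Nm)^{1-\varepsilon}<m$.\qed
\end{proof}

By Proposition~\ref{prop:formula}, the lower bounds for $\pE\pS$ also hold for
safety specifications whose only large constant is one offset, common to all
system variables. Since $\text{EXPTIME}\neq\text{2EXPTIME}$, we also obtain the
following unconditional result.

\begin{corollary}
\label{cor:least}
No exponential-time algorithm computes the least lookahead $g^*$ of a safety
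automaton. For fixed $0<\varepsilon<1$, none computes a value between $g^*$ and
$g^*+(g^*)^{1-\varepsilon}$.
\end{corollary}

\begin{theorem}
\label{thm:ltl}
The least lookahead of an LTL formula $\varphi$ can be computed in time
$\exp_4(|\varphi|^{O(1)})$, and cannot be computed in time
$\exp_3(|\varphi|^{O(1)})$.
\end{theorem}
\begin{proof}
A finite least lookahead is at most exponential in a polynomial in the size of
the automaton~\cite{KZ16}, and so at most triply exponential for $\varphi$.
Trying all these values with Proposition~\ref{prop:unfold} gives the upper
bound.

For the lower bound, take a language in 4EXPTIME but not in 3EXPTIME. Let $M$
decide it in space $\exp_3(n)$, where $n\geq1$ is polynomial in $|\iota|$. Put
$K=2^n$ and $N=K\cdot2^K\cdot2^{2^K}$, and run $M$ on $T=N/2$ cells. We build in
polynomial time a formula $\varphi$ such that $\varphi[N]$ is realizable if and
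only if $M$ rejects. Comparing the least lookahead with $N$ then decides the
language, so this suffices.

Eve is the leader. She also owns an $n$-bit \emph{index}, an \emph{address
bit}, a \emph{digit} and an \emph{objection} bit. The positions are divided
into \emph{records} of length $K$. The address of a record is formed by its $K$
address bits, and its digit is read at its first position. A record whose
address consists of ones ends a \emph{numeral}, formed by the digits of the
records since the previous such end. All numbers have the least significant
digit first. Eve is \emph{honest} if
\begin{itemize}
\item the index counts the positions modulo $K$;
\item the addresses count modulo $2^K$ and the numerals count modulo $2^{2^K}$,
both from $0$;
\item $\mathit{end}$ is set exactly at the ends of numerals consisting of ones.
\end{itemize}
In that case all blocks have length $N$. Let $H$ state these conditions, except
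that successive addresses and successive numerals are related by an increment.

Sally can \emph{accuse} Eve by setting two bits exactly once each, at positions
$p<p'$. The accusation is \emph{upheld} in two cases.
\begin{enumerate}
\item[(i)] The positions have the same index and lie in consecutive records,
and the address bit at $p'$ is not the one prescribed by the bit and the carry
at $p$.
\item[(ii)] The positions begin records in consecutive numerals, the digit at
$p'$ is not the one prescribed by the digit and the carry at $p$, and Eve does
not refute the accusation. She \emph{refutes} it if she objects exactly once,
after both records, at a position with an index at which their addresses
differ.
\end{enumerate}
Let $\varphi=H\to(\mathit{upheld}\vee\mathit{safe})$, where $\mathit{safe}$ is
the formula of Proposition~\ref{prop:formula} for the referee.

The counting of the index $i_1\dots i_n$ is expressed by a formula of size
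$O(n^2)$. If $x$ holds at a unique, later position, then
$\bigwedge_j(i_j\leftrightarrow\Eventually(x\wedge i_j))$ says that the current
index is the index of that position. The rest of $H$ and $\mathit{upheld}$
consists of fixed first-order sentences about the order of positions. Their
unary predicates are formulas of this kind, ``the index is $0$'', and a fixed
number of bits. Fixed first-order sentences have fixed LTL
equivalents~\cite{GPSS80}, so $\varphi$ has polynomial size.

If $M$ accepts, Eve is honest and uses Lemma~\ref{lem:referee}(a), so
$\mathit{safe}$ fails. Case (i) cannot arise. If the digits disagree as in
(ii), then the two addresses differ, and Eve refutes the accusation after seeing
it. So Eve wins.

If $M$ rejects, Sally uses Lemma~\ref{lem:referee}(b), which ensures
$\mathit{safe}$ if Eve is honest. Suppose that Eve satisfies $H$ but is not
honest, and consider the first record with a wrong address or digit. If its
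address is wrong, Sally accuses as in (i). Otherwise she accuses as in (ii),
using the record with the same address in the preceding numeral, and Eve cannot
refute this. Sally sees the whole faulty record before moving at $p$, because
$K(2^K+1)\leq N$. So Sally wins.\qed
\end{proof}

\subsection{The Size of Cutoffs}

One gap allows the follower to check a counter whose number of digits is
proportional to that gap. The period of this counter can serve as the block
length for the next gap.

\begin{theorem}
\label{thm:tower}
For every $k\geq1$ there is a safety specification of size polynomial in $k$,
with pattern $\pE^{k+1}\pS$, whose every cutoff is at least $\exp_k(1)$.
\end{theorem}
\begin{proof}
Let $N_1=4$ and $N_{i+1}=N_i2^{N_i/2}$. By induction, $N_i/2\geq\exp_i(1)$.

The first channel of Eve is a bit $t$. It is followed by her channels of
\emph{levels} $k,\dots,1$, each with its own bits $\mathit{end},w,u,r$. Sally
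has a bit $c$ for each level, and a bit $s$. Each level has its own blocks and
words $w^j,u^j$, which we read as binary numbers with the least significant
digit first. Level $i$ raises an alarm in cases (A1) and (A3), and also when one
of the following requirements fails.
\begin{itemize}
\item At the end of each block, $w^0=0$ and $u^j=w^j+1$ modulo $2^{|w^j|}$.
\item If $i=1$, then $\mathit{end}$ is set exactly at every fourth position. If
$i>1$, it is set exactly where a block of level $i-1$ with $u^j=0$ ends.
\end{itemize}
Let $p^*$ be the first position where a block of level $k$ with $u^j=0$ ends.
Sally loses if $p^*$ exists, no alarm is raised up to and including $p^*$, and
the value of $t$ at $p^*$ differs from the value of $s$ at position $0$.

Each level, and the final comparison, is checked by an automaton of constant
size. Give each of these automata its own state variable, as in
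Proposition~\ref{prop:formula}. Require that whenever the comparison has
failed, some level has raised an alarm. This is a safety specification of
polynomial size.

Choose the gaps so that level $i$ has lead $N_i$ over Sally, and $t$ has lead
$\lambda\geq N_k$. We claim that Sally wins if and only if
$\lambda\geq N_{k+1}-1$.

If $\lambda<N_{k+1}-1$, Eve writes correct counters and uses
Lemma~\ref{lem:pursuit}(a) on every level. Then no alarm is raised and
$p^*=N_{k+1}-1$. She chooses $t$ at $p^*$ after seeing $s$ at position $0$, so
she wins.

If $\lambda\geq N_{k+1}-1$, Sally sets $s$ at position $0$ to the value of $t$
at $N_{k+1}-1$. On level $i$ she uses Lemma~\ref{lem:pursuit}(b), acting as if
the blocks had length $N_i$. Consider a prefix without alarm. If the blocks of
level $i$ end every $N_i$ positions in this prefix, then the pursuits ensure
that each completed block has $w^j=j$ modulo $2^{N_i/2}$. So the blocks with
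$u^j=0$ end every $N_{i+1}$ positions. By induction on $i$, if $p^*$ lies in
the prefix then $p^*=N_{k+1}-1$. Thus Sally wins.

The winner therefore changes when the first gap $\lambda-N_k$ reaches
$N_{k+1}-N_k-1$. Every cutoff is at least this number, which is at least
$N_k$.\qed
\end{proof}

\subsection{Mixed Patterns}

If the leader also has a variable behind those of the follower, then the gaps
themselves can enforce the length of the blocks. No counter is needed, so one
automaton serves for all lengths.

\begin{theorem}
\label{thm:mixed}
Fix the pattern $\pE\pS\pE$ or $\pS\pE\pS$. For a set $X$ of positive integers,
the following are equivalent.
\begin{enumerate}
\item[(a)] Whether $T\in X$ is decidable in time $2^{O(T)}$.
\item[(b)] There is an automaton $\A$ such that
$X=\{T\geq1\mid\A[(2T,2T)]\text{ is realizable}\}$.
\end{enumerate}
In (b), $\A$ can be taken to be a safety automaton.
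\end{theorem}
\begin{proof}
Proposition~\ref{prop:unfold} shows that (b) implies (a). Assume (a), and let
the leader be the owner of the first and last channels. Take an alternating
machine $M$ that, started on $T$ blank cells, decides whether $T\in X$ without
leaving them. If Eve is the leader, complement $M$. It suffices to construct
$\A$ such that the leader wins exactly when $M$ accepts.

Let $N=2T$. The first channel has the variables of the leader in the referee,
and a bit $t$. The second has those of the follower, a bit $s$, and a variable
$f\in\{\textit{none},0,1\}$. The third is a bit $z$. We use the offsets
$(0,N,2N)$ if Eve leads, and $(0,N+1,2N)$ if Sally leads. In the latter case we
absorb the extra unit into the automaton by Proposition~\ref{prop:unfold}, so
that both gaps are $N$.

In both cases the first channel has lead $N$ over the second. Also, $z$ at
position $p$ is chosen after $f$ at $p+N-1$ and before $f$ at $p+N$. We add two
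alarms to the referee. They concern a block that starts at $p$ and has length
$\ell$, possibly infinite.
\begin{enumerate}
\item[(A4)] The length $\ell$ is finite, and $s$ at $p$ equals $t$ at
$p+\ell+1$.
\item[(A5)] The first value of $f$ in the block other than \emph{none} exists,
and differs from $z$ at $p$.
\end{enumerate}
The resulting automaton does not depend on $T$.

If $M$ accepts, the leader uses Lemma~\ref{lem:referee}(a), so $\ell=N$ for all
blocks. The leader chooses $t$ at $p+N+1$ after seeing $s$ at $p$, and avoids
(A4). The leader chooses $z$ at $p$ after seeing all values of $f$ in the block,
and avoids (A5). So the goal is reached.

If $M$ rejects, the follower uses Lemma~\ref{lem:referee}(b) and treats the
first block with $\ell\neq N$ as follows. If $\ell<N$, then $p+\ell+1\leq p+N$.
The follower sees $t$ at that position before choosing $s$ at $p$, and causes
(A4). If $\ell>N$, the follower plays $f=\textit{none}$ before position $p+N$.
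There it plays the opposite of $z$ at $p$, and causes (A5). Either way an alarm
is raised, and no later than the end of the next block. By
Lemma~\ref{lem:referee}(b), the goal is not reached before it. If all blocks
have length $N$, that lemma gives an alarm as well.\qed
\end{proof}

\begin{corollary}
\label{cor:dichotomy}
All specifications with a given pattern have a cutoff if and only if the
pattern is separated. For every mixed pattern there is a fixed safety automaton
$\A$ for which realizability of $\A[g]$, given $g$ in binary, is
2EXPTIME-complete.
\end{corollary}
\begin{proof}
Separated patterns are covered by Theorem~\ref{thm:cutoff}. A mixed pattern has
$\pE\pS\pE$ or $\pS\pE\pS$ as a subsequence. Fill its other channels with
variables that the automaton ignores. By padding, there is a 2EXPTIME-complete
set $X$ of binary numbers that satisfies Theorem~\ref{thm:mixed}(a). The
corresponding automaton gives the lower bound, and
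Proposition~\ref{prop:unfold} gives the upper bound. This automaton has no
cutoff, since otherwise $X$ would be finite or cofinite.\qed
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

For specifications whose large bounds are offsets of variables, the order of
the offsets determines whether exact acceleration is always possible. If they
separate the two players, the gaps can be truncated to a cutoff. If they do not,
then for some fixed specification no correct procedure, deductive or otherwise,
runs even in time polynomial in the values of the gaps. When the specification
is part of the input, one gap already makes the problem 2EXPTIME-complete for
explicit safety games. This settles the complexity of playing under a given
lookahead or control delay.

The cutoff theorem does not cover a variable that is read at two widely
separated offsets, or intervals of large width, unless those constants are
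counted as part of the specification. Our cutoffs are also far too large for
practical use, and Theorem~\ref{thm:tower} shows that this is unavoidable in
general. It remains to find syntactic conditions that exclude pursuit games and
give small cutoffs, which could then serve as jump rules in a realizability
tableau.

\begin{thebibliography}{99}

\bibitem{BL69}
J.~R. B\"uchi and L.~H. Landweber.
Solving sequential conditions by finite-state strategies.
\emph{Transactions of the AMS}, 138, 1969.

\bibitem{CKS81}
A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer.
Alternation.
\emph{Journal of the ACM}, 28(1), 1981.

\bibitem{CFLMZ21}
M.~Chen, M.~Fr\"anzle, Y.~Li, P.~N. Mosaad, and N.~Zhan.
Indecision and delays are the parents of failure: taming them algorithmically
by synthesizing delay-resilient control.
\emph{Acta Informatica}, 58, 2021.

\bibitem{CGGMT20}
A.~Cimatti, L.~Geatti, N.~Gigante, A.~Montanari, and S.~Tonetta.
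Reactive synthesis from extended bounded response LTL specifications.
In \emph{FMCAD}, 2020. arXiv:2008.05335.

\bibitem{EJ91}
E.~A. Emerson and C.~S. Jutla.
Tree automata, mu-calculus and determinacy.
In \emph{FOCS}, 1991.

\bibitem{FKWZ}
M.~Fr\"anzle, P.~Kr\"oger, S.~Winter, and M.~Zimmermann.
On the existence of reactive strategies resilient to delay.
arXiv:2305.19985, 2023.

\bibitem{GPSS80}
D.~Gabbay, A.~Pnueli, S.~Shelah, and J.~Stavi.
On the temporal analysis of fairness.
In \emph{POPL}, 1980.

\bibitem{HD23}
P.~Heim and R.~Dimitrova.
Taming large bounds in synthesis from bounded-liveness specifications.
In \emph{TACAS}, 2023. arXiv:2301.10032.

\bibitem{HLS22}
M.~Hermo, P.~Lucio, and C.~S\'anchez.
A tableau method for the realizability and synthesis of reactive safety
specifications.
arXiv:2206.01492, 2022.

\bibitem{HKT12}
M.~Holtmann, {\L}.~Kaiser, and W.~Thomas.
Degrees of lookahead in regular infinite games.
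\emph{Logical Methods in Computer Science}, 8(3), 2012.

\bibitem{HL72}
F.~A. Hosch and L.~H. Landweber.
Finite delay solutions for sequential conditions.
In \emph{ICALP}, 1972.

\bibitem{KZ16}
F.~Klein and M.~Zimmermann.
How much lookahead is needed to win infinite games?
\emph{Logical Methods in Computer Science}, 12(3), 2016. arXiv:1412.3701.

\bibitem{KZ16p}
F.~Klein and M.~Zimmermann.
Prompt delay.
In \emph{FSTTCS}, 2016.

\bibitem{KPV09}
O.~Kupferman, N.~Piterman, and M.~Y. Vardi.
From liveness to promptness.
\emph{Formal Methods in System Design}, 34(2), 2009.

\bibitem{PR89}
A.~Pnueli and R.~Rosner.
On the synthesis of a reactive module.
In \emph{POPL}, 1989.

\bibitem{ZLBC26}
M.~Zamponi, F.~Lammel, E.~Bartocci, and M.~Chiari.
STLSat: an improved tableau for satisfiability checking of signal temporal
logic formulas.
arXiv:2607.21081, 2026.

\bibitem{Zim22}
M.~Zimmermann.
Approximating the minimal lookahead needed to win infinite games.
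\emph{Information Processing Letters}, 177, 2022.

\end{thebibliography}
\end{document}
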